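\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}
\usepackage[body={15.2true cm,24true cm}]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathsf{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}

\title{No Fixed Inner Tolerance Guarantees Almost Everywhere Convergence of the
Inexact Rayleigh Quotient Iteration with the Lanczos Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a symmetric matrix, the Rayleigh quotient iteration (RQI) converges from
almost every starting vector. Its inexact version, with the linear systems
solved to a fixed tolerance by the Lanczos method, is known to converge locally.
We prove that no tolerance, however small, preserves the global property for all
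matrices. Given $0<\xi_-<\xi_+<\infty$, we construct a real symmetric matrix and
an open set of starting vectors on which the method fails for every choice of
tolerances in $[\xi_-,\xi_+]$. The inner solver is the unpreconditioned Lanczos
method in exact arithmetic, stopped at the first iterate that meets the
tolerance. The matrix depends on the interval. On suitable larger matrices, a
random starting vector fails with probability arbitrarily close to one. We then
give a safeguard that needs no additional matrix-vector products. If the inner
residual norms are at most $\xi<2$, the safeguarded method converges for every
Hermitian matrix and every starting vector. Each step reduces the eigenresidual
by a factor depending only on $\xi$, and the convergence is eventually at least
quadratic. This factor and the threshold $2$ are optimal for one-step residual
reduction in the span of the current vector and the Lanczos iterate.
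\end{abstract}

\section{Introduction}

Let $A\in\mathbb{C}^{n\times n}$ be Hermitian. Given a unit vector $u_k$, the
Rayleigh quotient iteration (RQI) forms $\theta_k=u_k^*Au_k$, solves
\begin{equation}\label{inner}
(A-\theta_kI)w=u_k,
\end{equation}
and normalizes the solution to get $u_{k+1}$. Its global behavior is classical.
The norms of the residuals $r_k=(A-\theta_kI)u_k$ never increase, and the iterates
approach either an eigenvector or an unstable pair of bisectors of eigenvectors
\cite{PK,Parlett}. For a real symmetric matrix, almost every starting vector
leads to an eigenvector \cite{PK,BS89}. Batterson and Smillie \cite{BS90} showed
that this can fail on open sets when the matrix is not symmetric.

For large $A$, system (\ref{inner}) is solved iteratively, up to a residual norm
$\xi_{k+1}$. The local convergence of this inexact RQI has been studied in depth;
see \cite{SP,Eshof,SE,Notay,BGS,XE,JiaM}. For the Lanczos method, Jia
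\cite{JiaL} proved local quadratic convergence under $\xi_{k+1}\le\xi$, where the
constant $\xi$ may exceed one. For an arbitrary starting vector he obtained
\begin{equation}\label{jia}
\|r_{k+1}\|\le\sqrt{1+\xi_{k+1}^2}\,\|r_k\|,
\end{equation}
and Simoncini and Eld\'en \cite{SE} have a related bound for MINRES. From
(\ref{jia}) and from experiments, Jia concluded that only local convergence
should be expected.

Inequality (\ref{jia}) does not decide the question. It permits a growth of only
$1+O(\xi^2)$ per step, the bisectors of the exact RQI repel strongly, and the
Lanczos residual is not an arbitrary perturbation. One may therefore hope that a
small enough tolerance keeps convergence from almost every starting vector. We
know of no earlier proof or disproof.

Our main result, Theorem~\ref{main}, is that no such tolerance exists. However
small the tolerance is, the inexact RQI with Lanczos and the usual stopping rule
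has, for a suitable symmetric matrix, an attracting set of two-cycles. The cycles
lie close to a bisector. The error of the inner solver acts on them as a feedback
that removes the instability. Our second result, Theorem~\ref{safe}, shows that
combining the Lanczos iterate with $u_k$ restores convergence from every starting
vector for all tolerances below $2$.

We describe the iteration by spectral measures, as Akaike \cite{Akaike} and
Forsythe \cite{Forsythe} did for restarted gradient methods; see \cite{CST} for
recent work on those methods. We also use an interpolation argument from control
theory, due to Youla, Bongiorno and Lu \cite{YBL}. The main new ingredient is
Theorem~\ref{adjoin}, which realizes a prescribed linear feedback by adding
eigenvalues to $A$.

The paper is organized as follows. Section~\ref{sec2} states the main theorem and
develops the general theory of two-cycles. Section~\ref{sec3} constructs a cycle
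with a single unstable direction, and Section~\ref{sec4} stabilizes it.
Section~\ref{sec5} treats the safeguard, and Section~\ref{sec6} concludes.

Throughout, arithmetic is exact and $\|\cdot\|$ is the 2-norm. We write $\Pol_m$
for the real polynomials of degree at most $m$ and $|\mu|$ for the mass of a
measure $\mu$. The notation $a\asymp b$ means that $|a/b|$ is bounded above and
away from zero. In a linear equation, an $O(\cdot)$ term refers to the
coefficients.

\section{The inexact RQI with Lanczos and its two-cycles}\label{sec2}

Let $\|u\|=1$ and $\theta=u^*Au$. The $m$th Lanczos iterate for
$(A-\theta I)w=u$ is the vector $w^{(m)}\in\mathcal{K}_m(A,u)$ whose residual is
orthogonal to $\mathcal{K}_m(A,u)$. Denote its residual norm by $\xi^{(m)}$, and
put $\xi^{(m)}=\infty$ if the projected system is singular. This always happens
for $m=1$.

\begin{algorithm}[ht]
\caption{The inexact RQI with Lanczos}\label{alg}
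\begin{algorithmic}[1]
\STATE Choose a unit vector $u_0$.
\FOR{$k=0,1,\ldots$}
\STATE Put $\theta_k=u_k^*Au_k$ and choose a tolerance $\bar\xi_k$.
\STATE Apply the Lanczos method to (\ref{inner}), up to the first $m$ with
$\xi^{(m)}\le\bar\xi_k$.
\STATE Put $w_{k+1}=w^{(m)}$, $\xi_{k+1}=\xi^{(m)}$ and
$u_{k+1}=w_{k+1}/\|w_{k+1}\|$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{main}
Let $0<\xi_-<\xi_+<\infty$. There are a real symmetric matrix $A$ with simple
eigenvalues and a nonempty open set $\mathcal{U}$ of real (or complex) unit
vectors with the following property. For every $u_0\in\mathcal{U}$ and all
tolerances $\bar\xi_k\in[\xi_-,\xi_+]$, Algorithm~\ref{alg} never breaks down, and
$$
\xi_{k+1}<\xi_-,\qquad
\|r_k\|\ge\operatorname{dist}(\theta_k,\operatorname{spec}A)>\tfrac12
\qquad\mbox{for all }k.
$$
\end{theorem}

\begin{corollary}\label{random}
Let $0<\xi_-<\xi_+<\infty$. There are real symmetric matrices $A_N$ of order
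$N+O(1)$ and a constant $c>0$ such that, for $u_0$ uniform on the real unit
sphere, the conclusion of Theorem~\ref{main} holds with probability
$1-O(e^{-cN})$.
\end{corollary}

{\bf Remark 1}. On the same matrices the exact RQI converges with probability
one. The tolerances in Theorem~\ref{main} may depend on the iterates. For example,
the theorem covers the rule $\bar\xi_k=\min\{t,t\|r_k\|\}$ for any given $t>0$.

{\bf Remark 2}. The matrix depends on $[\xi_-,\xi_+]$. We give no bound on its
order or its norm, and its eigenvalues lie on widely separated scales. In
particular, the theorem does not cover tolerances tied to $\|A\|$, such as
$\|r_k\|/\|A\|_1$.
\medskip

The proofs are completed in Section~\ref{sec4}. We first set up the framework.
Let $\mu$ be a positive multiple of the spectral measure of $u$, with more than
$m$ atoms. Write $w^{(m)}=p(A)u$ and $\Pi(\lambda)=(\lambda-\theta)p(\lambda)$.
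Then
\begin{equation}\label{G}
\int(\lambda-\theta)\,d\mu=0,\qquad
\int(1-\Pi)q\,d\mu=0\quad(q\in\Pol_{m-1}).
\end{equation}
Conversely, (\ref{G}) with $\deg p=m-1$ identifies $p(A)u$ as the Lanczos
iterate. The next spectral measure is proportional to $p^2\mu$. Since $1-\Pi$ is
the $m$th orthogonal polynomial of $\mu$, normalized at $\theta$, we have
\begin{equation}\label{chr}
(\xi^{(m)})^2=\frac{1}{|\mu|}\int(1-\Pi)^2d\mu,\qquad
\mathcal{C}:=\max_{0\ne q\in\Pol_{m-1}}\frac{|\mu|\,q(\theta)^2}{\int q^2d\mu}
=1+\sum_{j=1}^{m-1}(\xi^{(j)})^{-2}.
\end{equation}

A {\em two-cycle of type $(m_0,m_1)$} consists of two triples
$(\mu_k,\theta_k,p_k)$, with $k$ taken modulo $2$. They satisfy (\ref{G}) with
$m=m_k$ and $\deg p_k=m_k-1$, and for some $C>0$,
\begin{equation}\label{cyc}
C\mu_1=p_0^2\mu_0,\qquad p_0p_1=\pm C\ \mbox{ at each atom}.
\end{equation}
It follows that $C\mu_0=p_1^2\mu_1$ and
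\begin{equation}\label{swap}
\Pi_k^2\,\mu_k=C(\lambda-\theta_k)^2\mu_{k+1}.
\end{equation}
We call the cycle {\em $\tau$-admissible} if, at both steps,
$$
\xi^{(m_k)}<\tau,\qquad \mathcal{C}<1+\tau^2,\qquad
\operatorname{dist}(\theta_k,\operatorname{supp}\mu_k)>\tfrac12.
$$
By (\ref{chr}), all earlier inner residual norms then exceed $1/\tau$.

To linearize the cycle, put $V_k=\{g/p_k:g\in\Pol_{m_k-2}\}$. Perturb $\mu_k$
infinitesimally to $(1+2h_k)\mu_k$. Write the resulting relative change of $p_k$
as $\nu_k+(h_{k+1}-h_k)$, with $\nu_k$ constant and $h_{k+1}-h_k\in V_k$. The mass
of a measure is irrelevant, so $h_{k+1}$ is the perturbation of the next measure.
If $\dot\theta_k$ is the change of $\theta_k$, differentiating (\ref{G}) gives
\begin{align}
2\int(\lambda-\theta_k)h_k\,d\mu_k&=\dot\theta_k|\mu_k|,\label{L1}\\
\int\big[2h_k-\Pi_k(h_k+h_{k+1}+\nu_k)+\dot\theta_kp_k\big]q\,d\mu_k&=0
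\qquad(q\in\Pol_{m_k-1}).\label{L2}
\end{align}
These equations determine $\dot\theta_k$, $\nu_k$ and $h_{k+1}$ from $h_k$. They
are unchanged if the same constant is added to $h_k$ and $h_{k+1}$. Setting
$$
h_0=f_0+f_1,\qquad h_1=f_0'+f_1,\qquad h_2=f_0'+f_1',\qquad f_k,f_k'\in V_k,
$$
defines a linear map $\J:(f_0,f_1)\mapsto(f_0',f_1')$ on a space of dimension
$m_0+m_1-2$. Its eigenvalues are the {\em multipliers} of the cycle.

With $f_k'=\sigma f_k$, equations (\ref{L1})--(\ref{L2}) for $k=0,1$ form a square
system in $(f_k,\nu_k,\dot\theta_k)$. We call it the {\em characteristic system}.
Its determinant is a nonzero constant times $\det(\sigma-\J)$. At $\sigma=1$, it is
the linearization of the two systems (\ref{G}) under the changes
\begin{equation}\label{chg}
\mu_k\to e^{2(f_0+f_1)}\mu_k,\qquad p_k\to e^{\nu_k}p_k,\qquad
\theta_k\to\theta_k+\dot\theta_k .
\end{equation}

\begin{lemma}\label{attract}
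Suppose all multipliers lie in the open unit disk. Apply $m_0$ and $m_1$ Lanczos
steps alternately, starting from a measure with the same atoms as $\mu_0$. If its
weights are close enough to those of $\mu_0$, then the measures at even steps,
suitably scaled, converge and remain in any prescribed neighborhood of $\mu_0$.
\end{lemma}

\begin{proof}
Start from $e^{2\varphi}\mu_0$. Let $\tilde p_0,\tilde p_1$ be the polynomials of
the next two steps, scaled to have the leading coefficients of $p_0,p_1$. Then
$z(\varphi)=(\tilde p_0/p_0-1,\ \tilde p_1/p_1-1)\in V_0\times V_1$ is smooth near
$\varphi=0$ and vanishes there. Up to a scalar factor in the measure, the two
steps replace $\varphi$ by $\varphi'=\varphi+\log(1+z_0)+\log(1+z_1)$. By the
definition of $\J$,
$$
z(\varphi')=\J z(\varphi)+O\big((\|\varphi\|+\|z\|)\|z\|\big),\qquad
\varphi'=\varphi+O(\|z\|).
$$
Choose a norm in which $\|\J\|<1$. By induction, $z$ decays geometrically, and the
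total displacement of $\varphi$ is at most a constant times the initial $\|z\|$.
\end{proof}

We attach to a two-cycle a rational function $W$, which will describe its response
to remote eigenvalues. For $q\in\Pol_{m_k-1}$, let $[q]$ be the coefficient of
$\lambda^{m_k-1}$ in $q$ divided by the leading coefficient of $p_k$. Given a
number $I_0$, put $I_1=I_0/\sqrt3$, and force the characteristic system as follows:
\begin{equation}\label{force}
\begin{array}{l}
\mbox{add $2I_k$ to the left side of (\ref{L1});}\\[2pt]
\mbox{add $-2CI_1[q]$ (for $k=0$) or $-2C\sigma I_0[q]$ (for $k=1$) to the left
side of (\ref{L2}).}
\end{array}
\end{equation}
Define $W$ by $\nu_0=W(\sigma)I_0$. It is a real rational function whose poles are
multipliers. The solution $(f_0,f_1)$ is bounded as $\sigma\to\infty$, and $\nu_0$
is a linear form in $(f_0,f_1,I_0)$ independent of $\sigma$. Hence $W$ is bounded
at infinity.

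Two facts will be used repeatedly. First, Brouwer's theorem shows that a
nondegenerate zero of a $C^1$ map persists, within distance $O(\eps)$, under a
continuous perturbation of size $O(\eps)$. Second, by (\ref{swap}), any set of
atoms contributes to (\ref{G}), for $q=\Pi_k\psi$, the amount
\begin{equation}\label{light}
-C\int(\lambda-\theta_k)^2\,\psi\,(1-1/\Pi_k)\,d\mu_{k+1}.
\end{equation}
Its contribution to (\ref{L2}) is obtained by replacing $1-1/\Pi_k$ with
$h_k+h_{k+1}+\nu_k-2h_k/\Pi_k-\dot\theta_k/(\lambda-\theta_k)$. We use this for
atoms at which $\Pi_k$ is large.

\section{A two-cycle with one unstable multiplier}\label{sec3}

\begin{theorem}\label{base}
For every $\tau>0$ there is a $\tau$-admissible two-cycle of type $(4,10)$, whose
$22$ atoms are simple roots of $p_0p_1=\pm C$, such that:
\begin{enumerate}
\item[{\rm(a)}] exactly one multiplier $\sigma_*$, counted with multiplicity, lies
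outside the open unit disk; it is real, exceeds $1$, and is a pole of $W$;
\item[{\rm(b)}] the leading coefficients $\kappa_k$ of $p_k$ satisfy
$\kappa_0^3/(C\kappa_1)>1/\tau$.
\end{enumerate}
\end{theorem}

The cycle will have almost all its mass near $\pm1$, together with ten distant
pairs of atoms. We first choose the limiting data of these pairs. Let $S_0,S_1$ be
disjoint index sets with $2$ and $8$ elements. Given distinct $x_j\ne0$ and masses
$G_j>0$, put
$$
P_k(x)=\prod_{j\in S_k}\Big(1-\frac{x}{x_j}\Big),\quad
l_k=\sum_{j\in S_k}\frac1{x_j},\quad F_k=\sum_{j\in S_k}\frac{G_j}{x_j},\quad
Q_j=P_{1-k}(x_j)\ \ (j\in S_k).
$$
For numbers $\omega_j$, consider the equations
\begin{equation}\label{bal}
G_jP_k'(x_j)\Big(1-\frac{\omega_j}{Q_j^2}\Big)
=\sum_{i\in S_{1-k}}\frac{G_i}{x_i-x_j}\qquad(j\in S_k)
\end{equation}
and the recursion
\begin{equation}\label{rec}
y_j'=(2\omega_j-1)y_j-\frac{2\omega_j}{P_k'(x_j)}
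\Big(\hat I_{1-k}+\sum_{i\in S_{1-k}}\frac{y_i}{x_i-x_j}\Big)\qquad(j\in S_k).
\end{equation}
The recursion is applied first for $k=0$ and then for $k=1$. For $k=1$, the sum
uses the updated values $y_i'$, and $\hat I_0$ is replaced by $\sigma\hat I_0$.

\begin{lemma}\label{data}
There are $x_j,G_j,\omega_j$ satisfying {\rm(\ref{bal})} and
$0<|\omega_j|<|Q_j|$ such that:
\begin{enumerate}
\item[{\rm(i)}] $P_0$ and $P_1$ have negative leading coefficients, $0<l_0<l_1$,
and $F_1<F_0$;
\item[{\rm(ii)}] for $\hat I_0=\hat I_1=0$, all eigenvalues of the map
$y\mapsto y'$ lie in the open unit disk;
\item[{\rm(iii)}] if $\sigma=9$, $y'=9y$, $\hat I_0=1$ and $\hat I_1=1/\sqrt3$, then
$$
3\Big(\hat I_0+\sum_{S_0}\frac{y_j}{x_j}\Big)+\hat I_1
+\sum_{S_1}\frac{y_j}{x_j}\ne0.
$$
\end{enumerate}
These properties persist when all $G_j$ are multiplied by the same positive number.
\end{lemma}

\begin{proof}
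We denote the points of $S_1$ by $a$ and those of $S_0$ by $b$. All free choices
will be rational. Take $a_1<a_2<a_3$ within $1/10$ of $-2$ and $a_4<\dots<a_8$
within $1/10$ of $1$. Choose masses $G_a>0$ with $F_1<0$.

The function $g(x)=\sum_aG_a/(a-x)$ has a simple zero in $(a_1,a_2)$ and one in
$(a_4,a_5)$. Choose $b_1,b_2$ very near these zeros, on the sides where
$g(b)/P_0'(b)>0$. Then $0<|Q_a|<1$ and $0<l_0<l_1$, and both leading coefficients
are negative. For small $\omega_b$, equation (\ref{bal}) with $k=0$ defines masses
$G_b>0$, which are as small as we wish. Equation (\ref{bal}) with $k=1$ then
defines numbers $\omega_a$ close to $Q_a^2$. Thus $0<\omega_a<|Q_a|$ and (i) holds.

For $\omega_b=0$, the map in (ii) has the eigenvalues $2\omega_a-1\in(-1,1)$ and
the semisimple double eigenvalue $-1$. Put
$(\omega_{b_1},\omega_{b_2})=t(\bar\omega_1,\bar\omega_2)$. Eliminating the $y_a$
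from the eigenvalue equations shows that the eigenvalues near $-1$ are
$-1+2t\varrho+o(t)$. Here $\varrho$ runs over the eigenvalues of
$\operatorname{diag}(\bar\omega_1,\bar\omega_2)(I+B)$, where
$$
B_{bb'}=\sum_a\frac{1}{P_0'(b)P_1'(a)(a-b)(b'-a)}.
$$
The matrix $B$ is rational in $(b_1,b_2)$ and tends to zero as $b_2=2b_1\to\infty$.
We may therefore choose $b_1,b_2$ so that both leading principal minors of $I+B$
are nonzero. For $0<|\bar\omega_2|\ll|\bar\omega_1|$ with suitable signs, the two
values of $\varrho$ are positive and distinct. This gives (ii) for small $t>0$.

The expression in (iii) has the form $\varrho_0+\varrho_1/\sqrt3$ with rational
$\varrho_0,\varrho_1$. Since $\hat I_1$ enters (\ref{rec}) only through products
with the $\omega_b$, we have $\varrho_1=1+O(t)$. So the expression is nonzero for
small $t$. Finally, (\ref{bal}) is homogeneous in the $G_j$, and (\ref{rec}) does
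not contain them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{base}]
Fix the data of Lemma~\ref{data}, with the $G_j$ scaled so that
\begin{equation}\label{smallG}
\sum_jG_j<\tau^2,\qquad l_1-l_0+F_1-F_0>0,\qquad l_0+F_0+F_1>0.
\end{equation}
All estimates below are for $\delta\to0^+$.

{\em Step 1: the cycle.} Put $\lambda_j=x_j/\delta$,
$Z_k(\lambda)=P_k(\delta\lambda)$, and
$$
p_k=(1+\delta\alpha_k)(\lambda-\delta\zeta_k)Z_k,\qquad
\theta_k=\delta\vartheta_k,\qquad \vartheta_0=0,\qquad
C=(1+\delta\alpha_0)(1+\delta\alpha_1),
$$
where $\alpha_k,\zeta_k,\vartheta_1$ are bounded unknowns. Write $e_k=\zeta_k+l_k$
and $c=(e_0+e_1)/2$. The equations $p_0p_1=\pm C$ have simple real roots
$\lambda_\pm=\pm1+\delta c+O(\delta^2)$, and a pair of simple real roots within
$O(\delta)$ of each $\lambda_j$. These are the $22$ atoms. On a pair $j\in S_k$,
$$
\Pi_k=\pm(1+O(\delta))/Q_j,\qquad \Pi_{1-k}\asymp\delta^{-2}.
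$$

Give $\lambda_\pm$ the $\mu_0$-weights $(1\pm\delta z_0)/2$. Give a pair $j\in S_k$
the total $\mu_k$-weight $G_j/\lambda_j^2$, divided so that the average of
$1/\Pi_k$ is an unknown $\tilde\omega_j$ near $\omega_j$. Both weights are positive
because $|\omega_j|<|Q_j|$. The remaining weights are defined by (\ref{cyc}). Thus
a pair $j\in S_k$ has $\mu_{1-k}$-weight $O(\delta^4)$. The $\mu_1$-weights of
$\lambda_\pm$ are proportional to $1\pm\delta(z_0+e_1-e_0)+O(\delta^2)$. Also
\begin{equation}\label{core}
\Pi_k(\lambda_\pm)=1+\delta\alpha_k\pm\delta(e_{1-k}-\vartheta_k)+O(\delta^2).
\end{equation}

We impose (\ref{G}) on the basis
\begin{equation}\label{basis}
Z_k,\qquad \lambda Z_k,\qquad \Pi_k/(\lambda-\lambda_j)\quad(j\in S_k)
\end{equation}
of $\Pol_{m_k-1}$, evaluating the pairs in $S_{1-k}$ by (\ref{light}). Divide each
equation by $\delta$. Up to $O(\delta)$, the three kinds of test function give,
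respectively,
$$
\alpha_k=0,\qquad \vartheta_k=e_{1-k}+F_{1-k},\qquad
\mbox{(\ref{bal}) with $\tilde\omega_j$ in place of $\omega_j$}.
$$
The equations for the means become
$$
\vartheta_0=c+z_0+F_0,\qquad \vartheta_1=c+z_0+e_1-e_0+F_1.
$$
This affine system of $16$ equations in $16$ unknowns has the unique solution
\begin{equation}\label{sol}
\alpha_k=0,\quad \vartheta_1=0,\quad \zeta_k=-l_k-F_k,\quad z_0=-c-F_0,\quad
\tilde\omega_j=\omega_j .
\end{equation}
Hence an exact two-cycle exists, with parameters within $O(\delta)$ of (\ref{sol}).

{\em Step 2: admissibility and {\rm(b)}.} We have $|\mu_k|\to1$, and (\ref{swap})
gives $(\xi^{(m_k)})^2\to\sum_{j\in S_{1-k}}G_j<\tau^2$. Restrict $\mu_k$ to
$\lambda_\pm$ and the pairs in $S_k$; this can only decrease $\int q^2d\mu_k$. The
Gram matrix of (\ref{basis}) for the restricted measure tends to a positive
diagonal matrix with first entry $1$. At $\theta_k$, the first basis function
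tends to $1$ and the others tend to $0$. Therefore $\mathcal{C}\to1$, and the cycle
is $\tau$-admissible for small $\delta$. Since $\kappa_0\asymp\delta^2$ and
$\kappa_1\asymp\delta^8$ are both negative, (b) holds too.

{\em Step 3: the limit of the linearization.} Write
$$
f_k=\frac{\gamma_k}{\lambda-\delta\zeta_k}
+\sum_{j\in S_k}\frac{y_j}{\omega_jG_j\,\Pi_k'(\lambda_j)(\lambda-\lambda_j)}.
$$
The $j$th summand equals $(1+O(\delta))y_j/(\omega_jG_j\Pi_k)$ on pair $j$, and it
is $O(\delta^2)$ at all other atoms. By (\ref{smallG}) and (\ref{sol}),
$\zeta_0-\zeta_1$ has a positive limit. So we may replace $\gamma_0,\gamma_1$ by
coordinates $v,z$ defined by
$$
\frac{\gamma_0}{\lambda_\pm-\delta\zeta_0}
+\frac{\gamma_1}{\lambda_\pm-\delta\zeta_1}=v\pm\delta z.
$$
For bounded $v,z$, the function
$\gamma_0/(\lambda-\delta\zeta_0)+\gamma_1/(\lambda-\delta\zeta_1)$ is
$O(\delta^2)$ on all ten pairs. If step $k$ adds $\delta\Delta_k$ to $\gamma_k$,
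then
\begin{equation}\label{zv}
z\to z+\Delta_k(1+O(\delta)),\qquad
v\to v+\delta^2\Delta_k\big(\zeta_k-c+O(\delta)\big).
\end{equation}

Include the forcing (\ref{force}) with $I_k=\delta\hat I_k$, and put
$$
\Phi_k=\hat I_k+\sum_{j\in S_k}\frac{y_j-vG_j}{x_j}.
$$
Divide (\ref{L1})--(\ref{L2}) by $\delta$, and use the basis (\ref{basis}). For
(\ref{L1}) and the first two test functions, subtract the constant $v$ from $h_k$
and $h_{k+1}$. Up to $O(\delta)$ we obtain
\begin{equation}\label{limlin}
\dot\theta_k/\delta=2z+2\Phi_k,\qquad \nu_k/\delta=0,\qquad
\Delta_k=2z+2\Phi_k-2\Phi_{1-k}.
\end{equation}
The test function $\Pi_k/(\lambda-\lambda_j)$ gives
$$
P_k'(x_j)\Big(2y_j-\frac{y_j+y_j'}{\omega_j}\Big)
=2\hat I_{1-k}+2\sum_{i\in S_{1-k}}\frac{y_i}{x_i-x_j},
$$
which is (\ref{rec}). In these formulas each variable has its current value, and
$\hat I_0$ is replaced by $\sigma\hat I_0$ when $k=1$.

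In the coordinates $(y,v,z)$, the map $\J$ thus tends to a block triangular
matrix. Its eigenvalues are those of Lemma~\ref{data}(ii), together with $1$ for
$v$ and $9$ for $z$.

{\em Step 4: the multiplier near $1$.} The limiting eigenvector has $y=0$ and
$v=1$, so $\Phi_k=-F_k$. Since $z$ returns to its initial value,
$\Delta_0+\Delta_1=0$. Then (\ref{limlin}) gives $\Delta_0=F_1-F_0$. By (\ref{zv}),
the multiplier is
$$
1+\delta^2(F_1-F_0)(\zeta_0-\zeta_1)+o(\delta^2).
$$
It is real, and it is less than $1$ for small $\delta$. So the only multiplier
outside the open unit disk is a simple real one, $\sigma_*$, which tends to $9$.

{\em Step 5: $\sigma_*$ is a pole of $W$.} For $\sigma$ near $9$, the limiting
forced system has $v=0$. In terms of the values before step $0$, it gives
$$
(\sigma-9)z=(6-2\sigma)\Phi_0-4\Phi_1 .
$$
At $\sigma=9$ the right side is $-4(3\Phi_0+\Phi_1)$, which is nonzero by
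Lemma~\ref{data}(iii). For small $\delta$, the solution $(f_0,f_1)$ therefore has
a pole at $\sigma_*$, and its residue is an eigenvector of $\J$.

It remains to show that $\nu_0\ne0$ on this eigenvector. Normalize it by $z=1$.
Then $y$, $y'$ and $v$ are $o(1)$, and $\Delta_0=2+o(1)$. Taking $q=1$ in
(\ref{L2}) gives
$$
\nu_0|\mu_0|=\int2(1-\Pi_0)(h_0-v)\,d\mu_0-\int\Pi_0(h_1-h_0)\,d\mu_0
+\dot\theta_0\int p_0\,d\mu_0 .
$$
By (\ref{core}) and (\ref{sol}), $1-\Pi_0(\lambda_\pm)=\pm\delta F_1+O(\delta^2)$.
So the first integral is $2\delta^2F_1+o(\delta^2)$. The second is
$$
\delta\Delta_0(1+\delta\alpha_0)\int\lambda Z_0\,d\mu_0+o(\delta^2)
=-2\delta^2(F_0+l_0)+o(\delta^2).
$$
Finally, (\ref{G}) with $q=p_0$ gives
$\int p_0\,d\mu_0=C(\theta_1-\theta_0)|\mu_1|=O(\delta^2)$. Hence
$\nu_0=2\delta^2(l_0+F_0+F_1)+o(\delta^2)$, which is nonzero by (\ref{smallG}).
\end{proof}

\section{Stabilization by remote eigenvalues}\label{sec4}

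We now add groups of eight remote eigenvalues to the cycle of
Theorem~\ref{base}. Their coupling to the old atoms is $O(\eps)$, but each group
amplifies the signal $\nu_0$ by a factor of order $1/\eps$. The net effect is a
feedback that we can prescribe. The data of the old cycle carry the superscript
$\circ$, and $W$ refers to that cycle.

\begin{theorem}\label{adjoin}
Take the cycle of Theorem~\ref{base}, with $\tau$ below a suitable absolute
constant. Let $\Psi_1,\dots,\Psi_d$ be real polynomials of exact degree three. For
all small $\eps>0$ there is a $\tau$-admissible two-cycle of type $(4+d,10+3d)$
with $22+8d$ atoms. As $\eps\to0$, its multipliers tend to the roots of the
polynomial
\begin{equation}\label{limpol}
\sigma^d\det(\sigma-\J^\circ)\prod_{j=1}^d\Psi_j(\sigma)\,
\Big(1-\sigma(\sigma+1)W(\sigma)\sum_{j=1}^d\frac1{\Psi_j(\sigma)}\Big).
\end{equation}
\end{theorem}

\begin{proof}
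{\em Step 1: the polynomials and the atoms.} Let
$\mathbf{x}=(\mathsf h,n_0,n_1,\theta_0,\theta_1)$ range over a small neighborhood
of $(0,0,0,\theta_0^\circ,\theta_1^\circ)$, where
$\mathsf h=(\mathsf h_0,\mathsf h_1)\in V_0^\circ\times V_1^\circ$. Put
$$
L_j=j/\eps,\qquad Z_0=\prod_{j=1}^d(1-\lambda/L_j),\qquad
p_k=e^{n_k}p_k^\circ Z_k,\qquad C=e^{n_0+n_1}C^\circ .
$$
Here $Z_1(0)=1$, and $Z_1$ has three zeros near each $L_j$, specified below. The
old atoms continue to simple roots of $p_0p_1=\pm C$ and move by $O(\eps)$. We
give them their old $\mu_0$-weights, multiplied by the values of
$e^{2(\mathsf h_0+\mathsf h_1)}$ at their old positions.

Consider one group, and omit its index $j$. Put
$$
H=C(L-\theta_0)(L-\theta_1)\asymp\eps^{-2},\qquad
\ell=H/\Pi_0'(L)\asymp\eps,\qquad \lambda=L+\ell s,
$$
and let $s_a=1/\sqrt3$ and $s_c=-1/\sqrt2$. Define $K$ so that $K/(s_a-s_c)$ is the
coefficient of $s^3$ in $e^{n_1}(\lambda-\theta_1)p_1^\circ Z_0^3$. Let
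$\kappa_k$ denote the leading coefficient of $e^{n_k}p_k^\circ$. Since
$\deg p_0^\circ=3$ and $\deg p_1^\circ=9$,
$$
K=(s_a-s_c)\frac{\kappa_1C^3}{\kappa_0^3}L^4(1+O(\eps)).
$$
The factors coming from the other groups cancel in this formula. Thus $K>0$ and
$K\asymp\eps^{-4}$. By Theorem~\ref{base}(b), the number $\Gamma=H/\sqrt K$ is
bounded as $\eps\to0$, and it exceeds any given absolute constant if $\tau$ is
small enough. We also use the coordinate $x=\sqrt K(s_a-s)$.

The group has four real parameters $g\ne0$, $\beta_1,\chi_1,r_1$, independent of
$\eps$ and chosen in Step 4. Define
\begin{gather}
\beta=\tfrac16+\eps\beta_1,\qquad \chi=\tfrac16+\eps\chi_1,\qquad
r=\frac{1+\eps r_1}{2\chi}=3+O(\eps),\label{par1}\\
\phi=\frac{3\Gamma}{r},\qquad V=\frac{\phi^2}{3\chi},\qquad
\bar x=\frac{(3\beta-1)V-2}{2\phi},\qquad e=V+\bar x^2-1.\label{par2}
\end{gather}
Place the zeros of $Z_1$ at $s=s_c$ and at $x=\pm\sqrt e$. Since
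$\ell/L\asymp\eps^2$, for bounded $s$ we have
$$
\Pi_0=Hs\,(1+O(\eps^2s)),\qquad
\Pi_1=\frac{s-s_c}{s_a-s_c}\,(x^2-e)\,(1+O(\eps^2)).
$$
The condition $p_0p_1=\pm C$ reads $\Pi_0\Pi_1=\pm H(1+O(\eps^2))$. For large
$\Gamma$ we have $e>\sqrt3$, so it has the following eight real roots, which we
take as atoms:
\begin{center}
\begin{tabular}{c|c|c|c|c}
cluster&atoms&position&$\Pi_0$&$\Pi_1$\\\hline
$b$&2&$s=O(\eps^4)$&$\asymp\eps^2$&$\asymp\eps^{-4}$\\
$a$&4&$x=O(1)$&$\asymp\eps^{-2}$&$\pm\sqrt3+O(\eps^2)$\\
$c$&2&$s=s_c+O(\eps^4)$&$\asymp\eps^{-2}$&$\pm\sqrt2+O(\eps^2)$
\end{tabular}
\end{center}

{\em Step 2: the weights.} Fix a small $M>0$. Give the clusters the total weights
$$
\mu_0(b)=\frac{M}{L(L-\theta_1)},\qquad
\mu_1(a)=\frac{rs_aM}{L(L-\theta_0)},\qquad
\mu_1(c)=\frac{r_c|s_c|M}{L(L-\theta_0)},
$$
where $r_c$ is unknown. Let $\E_b,\E_a,\E_c$ be the corresponding averages. We
prescribe
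$$
\E_b\frac1{Hs}=\frac1{\eps g},\qquad \E_ax=\bar x .
$$
The two values of $1/(Hs)$ on $b$ have opposite signs and size $\eps^{-2}$, so the
first condition gives positive weights. Four weight parameters per group remain.

As a basis of $\Pol_{m_k-1}$ we take the functions $qZ_k$ with
$q\in\Pol_{m_k^\circ-1}$, together with, for each group,
\begin{equation}\label{tests}
\frac{\Pi_0}{s}\quad(k=0);\qquad
\frac{\Pi_1}{x^2-e},\quad\frac{x\,\Pi_1}{x^2-e},\quad\frac{\Pi_1}{s-s_c}
\quad(k=1).
\end{equation}
These four functions belong to the clusters $b,a,a,c$, respectively. At the old
atoms and in other groups, $s\asymp\eps^{-2}$ and $x\asymp\eps^{-4}$. The next
table gives the sizes of the contributions to (\ref{G}). Its middle column refers
to the clusters of the same group at which $\Pi_k$ is large, evaluated by
(\ref{light}).
\begin{center}
\begin{tabular}{c|c|c|c}
$q$&own cluster: $|q|\times$ weight&clusters with $\Pi_k$ large&all other atoms\\\hline
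$\Pi_0/s$&$\asymp1$&$O(1)$&$O(\eps^2)$\\
$\Pi_1/(x^2-e)$&$\asymp\eps^2$&$O(\eps^4)$&$O(\eps^4)$\\
$x\Pi_1/(x^2-e)$&$\asymp\eps^2$&$O(\eps^2)$&$O(\eps^4)$\\
$\Pi_1/(s-s_c)$&$\asymp\eps^{-2}$&$O(1)$&$O(\eps^2)$
\end{tabular}
\end{center}
After normalization, the four equations are therefore, up to $O(\eps^2)$,
\begin{equation}\label{mod}
r-r_c=1,\qquad \E_a(1-\Pi_1)=0,\qquad \E_a[(1-\Pi_1)x]=\phi,\qquad
\E_c(1-\Pi_1)=0 .
\end{equation}
In the third one, the contribution of $b$ divided by $\mu_1(a)$ is
$-H/(\sqrt K\,rs_a^2)=-\phi$, to the same accuracy.

The exact equations are linear in the new weights, and the system (\ref{mod}) is
nonsingular. So, for all groups together, they have a solution that depends
continuously on $\mathbf x$ and satisfies (\ref{mod}) up to $O(\eps^2)$.

These weights are positive. On $c$, we have $r_c\to2$, and the relative weights
tend to $(1\pm1/\sqrt2)/2$. On $a$, let $\eps\to0$ and then $\Gamma\to\infty$. Then
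$\bar x/\phi\to-1/2$ and $\sqrt e/\phi\to3/2$. The relative weights tend to $1/6$
and $1/6$ at the atoms with $x>0$, and to $(2\pm\sqrt3)/6$ at those with $x<0$.
This fixes the absolute bound on $\tau$.

For later use put $X=x-\bar x$ and $Y=1/\Pi_1$ on $a$. Up to $O(\eps^2)$, we have
$Y=\Pi_1/3$ and $x^2=e+\Pi_1$ there. Hence (\ref{par2}) and (\ref{mod}) give, to
the same accuracy,
\begin{equation}\label{mom}
\E_aY=\tfrac13,\qquad \E_a[YX]=-\tfrac{\phi}{3},\qquad \E_aX^2=V,\qquad
\E_a[YX^2]=\frac{2+V+2\bar x\phi}{3}=\beta V .
\end{equation}

It remains to impose the equations for the means and for the test functions
$qZ_k$. At the new atoms,
\begin{equation}\label{qZ}
qZ_k=\Pi_k\,\frac{q}{e^{n_k}(\lambda-\theta_k)p_k^\circ}
=\Pi_k\cdot O(\eps).
\end{equation}
So the new atoms contribute $O(\eps)$ to these equations. Up to $O(\eps)$, we are
left with the equations of the old cycle under the changes (\ref{chg}). Their
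Jacobian is nonsingular, since $1$ is not a multiplier. Thus there is an exact
two-cycle with $\mathbf x$ within $O(\eps)$ of its old value.

{\em Step 3: admissibility.} By (\ref{swap}), the squares of the final inner
residual norms change by $O(dM)+O(\eps)$. We choose $M$ so small that the norms
stay below $\tau$.

To bound $\mathcal C$, restrict $\mu_k$ to the old atoms and the clusters at which
$\Pi_k$ is bounded. Normalize each function (\ref{tests}) in $L^2$ of its own
cluster. Then the Gram matrix of our basis tends to a positive definite block
diagonal matrix, whose first block is the old Gram matrix. The functions
(\ref{tests}) vanish at $\theta_k$. Hence $\limsup\mathcal C\le\mathcal C^\circ$,
and the new cycle is $\tau$-admissible for small $\eps$.

{\em Step 4: the equations of one group.} Fix $\sigma\notin\{0,-1\}$. In the
characteristic system, write $\nu_k=\eps\hat\nu_k$,
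$\dot\theta_k=\eps\hat\theta_k$, and
$$
f_0=\eps\hat f_0+\sum_{\rm groups}\frac{\eps g\,\eta_b}{Hs},\qquad
f_1=\eps\hat f_1+\sum_{\rm groups}
\Big(\frac{\gamma_0+\gamma_1X}{x^2-e}+\frac{2\eta_c}{K_c(s-s_c)}\Big).
$$
Here $\hat f_k\in V_k^\circ$, and $K_c$ is the value of $d\Pi_1/ds$ at $s_c$. Each
group term is $O(\eps^2)$ off its own cluster, and $\eps\hat f_k$ is $O(\eps^2)$
at all new atoms. The terms for $a$ and $c$ are bounded on their clusters. Their
averages there are, up to $O(\eps^2)$,
$$
\eta_a:=\tfrac13(\gamma_0-\phi\gamma_1)\qquad\mbox{and}\qquad\eta_c .
$$

The term for $b$ needs care. Its average is exactly $\eta_b$, but its two values
have size $1/\eps$. In (\ref{L1})--(\ref{L2}), its product with $\Pi_0$ is
$\eps g\eta_b(1+O(\eps^2))$. In all its other leading occurrences, it is
multiplied by a function that is constant on $b$ up to a relative error
$O(\eps^4)$; in (\ref{light}), moreover, $1/\Pi_1=O(\eps^4)$. So these occurrences
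depend only on the average $\eta_b$, up to $O(\eps^3)$. The error estimates of
Step 2 therefore carry over to (\ref{L2}).

Up to $O(\eps^2)$, the four test functions (\ref{tests}) give
\begin{gather}
\big(2-\eps g(\sigma+1)\big)\eta_b-2r\eta_a+2r_c\eta_c=\nu_0,\label{eb}\\
\E_a\big[(2Y-1-\sigma)(\gamma_0+\gamma_1X)\big]=\nu_1,\label{ea1}\\
\E_a\big[(2Y-1-\sigma)(\gamma_0+\gamma_1X)X\big]=2\sigma\phi\,\eta_b,\label{ea2}\\
-2\sigma\eta_c=\nu_1.\label{ec}
\end{gather}
To obtain (\ref{ea2}) we subtracted $\bar x$ times (\ref{ea1}) from the equation
for $x\Pi_1/(x^2-e)$. The terms with $\nu_1$ then cancel by (\ref{mod}).

By (\ref{mom}), the matrix of (\ref{ea1})--(\ref{ea2}) is, up to $O(\eps^2)$,
$$
-\begin{pmatrix}\sigma+\frac13&\frac23\phi\\[2pt]
\frac23\phi&V(\sigma+1-2\beta)\end{pmatrix}.
$$
Its determinant is $V\Delta$, where
$$
\Delta=(\sigma+\tfrac13)(\sigma+1-2\beta)-\tfrac43\chi
=\sigma(\sigma+1)+\eps\Delta_1,\qquad
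\Delta_1=-2\beta_1(\sigma+\tfrac13)-\tfrac43\chi_1 .
$$
Solving, and recalling that $\nu_1=\eps\hat\nu_1$, we find
\begin{equation}\label{etaa}
\eta_a=\frac{2\chi\sigma(\sigma+1)}{\Delta}\,\eta_b-\frac{\nu_1}{3\sigma}
+O(\eps^2),\qquad
\eta_c=-\frac{\nu_1}{2\sigma}+O(\eps^2).
\end{equation}
Substitute these into (\ref{eb}). The terms with $\nu_1$ cancel up to $O(\eps^2)$,
because $r=3+O(\eps)$ and $r_c=2+O(\eps)$. The coefficient of $\eta_b$ is
$O(\eps)$, because $2r\chi=1+\eps r_1$. After division by $\eps$ we obtain
\begin{equation}\label{group}
\frac{\tilde\Psi(\sigma)}{\sigma(\sigma+1)}\,\eta_b=\hat\nu_0+O(\eps),\qquad
\tilde\Psi=2\Delta_1-2r_1\sigma(\sigma+1)-g\sigma(\sigma+1)^2 .
\end{equation}
Every real polynomial of exact degree three has this form. For group $j$, we
choose $g,\beta_1,\chi_1,r_1$ so that $\tilde\Psi=(M/j)\Psi_j$.

{\em Step 5: the remaining equations.} Divide (\ref{L1}), and (\ref{L2}) for the
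test functions $qZ_k$, by $\eps$. In the limit, the old atoms give the old
characteristic system in $(\hat f_k,\hat\nu_k,\hat\theta_k)$. Put
$$
I_0=\sum_{j=1}^d\frac Mj\,\eta_{b,j}.
$$
By (\ref{etaa}), $\eta_a=\eta_b/3+O(\eps)$ and $\eta_c=O(\eps)$. Therefore
$$
\sum_{j=1}^d\frac Mj\big(rs_a\eta_a+r_c|s_c|\eta_c\big)_j
=\frac{I_0}{\sqrt3}+O(\eps)=I_1+O(\eps).
$$
The new atoms thus add $2I_k$ to (\ref{L1}) in the limit. By (\ref{light}) and
(\ref{qZ}), they add $-2C^\circ I_1[q]$ to (\ref{L2}) for $k=0$, and
$-2C^\circ\sigma I_0[q]$ for $k=1$. This is the forcing (\ref{force}). So the
limiting system couples the relation $\hat\nu_0=W(\sigma)I_0$ with the equations
(\ref{group}), which give $I_0=\sigma(\sigma+1)\hat\nu_0\sum_j1/\Psi_j$.

We can now evaluate the determinant. Eliminating $\gamma_0,\gamma_1,\eta_c$
contributes, for each group, a factor that tends to a nonzero constant times
$\sigma^2(\sigma+1)$. The limiting determinant of the remaining system is a nonzero
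constant times
$$
\det(\sigma-\J^\circ)\prod_j\frac{\Psi_j}{\sigma(\sigma+1)}\,
\Big(1-\sigma(\sigma+1)W\sum_j\frac1{\Psi_j}\Big).
$$
All scalings of rows and columns were independent of $\sigma$. Hence a suitable
scalar multiple of $\det(\sigma-\J)$ converges to (\ref{limpol}) for all but
finitely many $\sigma$, and so coefficientwise. Since $W$ is bounded at infinity,
(\ref{limpol}) has exact degree $12+4d$. This is the order of $\J$, so the roots
converge.
\end{proof}

The last ingredient is the choice of the $\Psi_j$. The interpolation in the
following proof is the device used for strong stabilization in \cite{YBL}.

\begin{lemma}\label{control}
Let $W$ be a real rational function, bounded at infinity, whose only pole in
$|\sigma|\ge1$ is a simple real pole $\sigma_*>1$. Then there are real polynomials
$\Psi_j$ of exact degree three such that
$$
(\sigma-\sigma_*)\prod_j\Psi_j\,\Big(1-\sigma(\sigma+1)W\sum_j\frac1{\Psi_j}\Big)
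$$
is analytic and has no zeros in $|\sigma|\ge1$.
\end{lemma}

\begin{proof}
Put $U=\sigma(\sigma+1)W$. Choose $t_1>\sigma_*$ so that $U$ has no zero in
$(\sigma_*,t_1]$, and let $R=(\sigma-\sigma_*)(\sigma-t_1)/\sigma^2$. Then $R$ is
nonzero at each zero of $U$ in $|\sigma|\ge1$. It is positive at the real ones and
at infinity.

Hermite interpolation gives a real polynomial $\psi$ in $1/\sigma$ that agrees
with a logarithm of $R$ at these zeros, with their multiplicities, and to any
desired order at infinity. We can thus arrange that
$$
S=\frac{R-e^{\psi}}{RU}
$$
is $O(\sigma^{-3})$ at infinity and analytic in $|\sigma|\ge1$, apart from a simple
pole at $t_1$. Write
$$
S=\frac{\varrho_1}{\sigma^2(\sigma-t_1)}+\frac{T(\sigma)}{\sigma^3},
$$
where $\varrho_1\ne0$, and $T$ is real and analytic in $|\sigma|\ge1$, including
infinity.

On this set, $T$ is a uniform limit of real polynomials in $1/\sigma$. Each power
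of $1/\sigma$ is in turn a uniform limit of real combinations of the functions
$\sigma/(\sigma-t)$ with $-1<t<1$, as one sees by taking divided differences at
$t=0$. So there is a sum
$$
\tilde S=\sum_{j=1}^d\frac{\varrho_j}{\sigma^2(\sigma-t_j)},\qquad
\varrho_j\ne0,\quad -1<t_j<1\ \ (j\ge2),
$$
for which $\sigma^3(\tilde S-S)$ is uniformly as small as we wish. Since
$RU/\sigma^3$ is bounded and $e^\psi$ is bounded away from zero,
$$
R(1-U\tilde S)=e^\psi-RU(\tilde S-S)
$$
is analytic and has no zeros in $|\sigma|\ge1$. Take
$\Psi_j=\sigma^2(\sigma-t_j)/\varrho_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main} and Corollary~\ref{random}]
Choose $\tau<\min\{\xi_-,1/\xi_+\}$ small enough for Theorem~\ref{adjoin}. Take the
cycle of Theorem~\ref{base} and the polynomials of Lemma~\ref{control}. All roots
of (\ref{limpol}) then lie in the open unit disk. For small $\eps$,
Theorem~\ref{adjoin} gives a $\tau$-admissible cycle with all its multipliers in
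that disk.

Let $A$ be the diagonal matrix of its atoms. The inequalities that define
admissibility are strict, so they hold for all weights near those of $\mu_0$ and
$\mu_1$. For such weights,
$$
\xi^{(m_k)}<\xi_-\qquad\mbox{and}\qquad \xi^{(j)}>\xi_+\quad(j<m_k).
$$
Every tolerance in $[\xi_-,\xi_+]$ therefore stops the Lanczos method after
exactly $m_k$ steps. By Lemma~\ref{attract}, the iteration never leaves these
neighborhoods if the spectral measure of $u_0$ is close enough to $\mu_0/|\mu_0|$.
Such vectors $u_0$ form a nonempty open set. This proves the theorem.

For the corollary, repeat each eigenvalue $\lambda$ of $A$ with multiplicity
$\lceil N\mu_0(\{\lambda\})/|\mu_0|\rceil$. The quantities $\theta_k$, $\|r_k\|$ and
$\xi_{k+1}$ depend only on the spectral measure of $u_0$. For a uniform $u_0$, its
weights are independent chi-squared variables divided by their sum. By the Chernoff
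bound, they lie in any fixed neighborhood of the weights of $\mu_0/|\mu_0|$ with
probability $1-O(e^{-cN})$.
\end{proof}

\section{Global convergence with a safeguard}\label{sec5}

Near the cycles just constructed, $w_{k+1}$ is almost parallel to $r_k$, and
$\operatorname{span}\{u_k,w_{k+1}\}$ contains much better approximate eigenvectors
than either of the two vectors. This suggests a remedy. Using a two-dimensional
problem to break a tie between two eigenvalues is an old idea, familiar from
Wilkinson's shift \cite{HP}. We determine exactly how much inner error it can
tolerate.

Put $\hat w=w_{k+1}/\|w_{k+1}\|$ and $s_k=1/(\|r_k\|\,\|w_{k+1}\|)$. The Galerkin
condition gives $r_k^*w_{k+1}=1$, so $s_k\in(0,1]$ is the cosine of the angle
between $r_k$ and $w_{k+1}$. For $\xi_{k+1}<2$, replace the update of $u_k$ in
Algorithm~\ref{alg} by the following rule.

If $(5+\xi_{k+1}^2)s_k^2\le1$, take $u_{k+1}=\hat w$ as before. Otherwise put
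\begin{gather*}
t=\frac{1+(3-\xi_{k+1}^2)s_k^2}{8s_k^2}\in(0,1),\\
y_\pm=\sqrt t\,\hat w\pm\sqrt{1-t}\,u_k,\qquad
\sigma_\pm=\theta_k\pm2s_k\|r_k\|\sqrt{t(1-t)}.
\end{gather*}
Take $u_{k+1}=y_\pm/\|y_\pm\|$, with the sign that minimizes
$\|(A-\sigma_\pm I)y_\pm\|/\|y_\pm\|$. Formula (\ref{pm}) below shows that this
choice needs no product with $A$.

\begin{theorem}\label{safe}
Let $A$ be Hermitian and let $u_0$ be any unit vector. Suppose that every inner
solve returns a Lanczos iterate with $\xi_{k+1}\le\xi<2$. As long as $r_k\ne0$, the
safeguarded iteration satisfies
\begin{equation}\label{rate}
\|r_{k+1}\|\le\gamma(\xi)\|r_k\|,\qquad
\gamma(\xi)^2=\begin{cases}
(1+\xi^2)/4,&0\le\xi\le\sqrt2,\\[2pt]
1-(4-\xi^2)^2/16,&\sqrt2\le\xi<2 .
\end{cases}
\end{equation}
If it does not terminate, then $\theta_k$ converges to an eigenvalue and $u_k$
approaches its eigenspace. From some step on, $u_{k+1}=\hat w$ and
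$\|r_{k+1}\|=O(\|r_k\|^2)$.

No choice of $u_{k+1}\in\operatorname{span}\{u_k,w_{k+1}\}$ guarantees a smaller
factor in {\rm(\ref{rate})}. For $\xi\ge2$, no such choice guarantees a factor
below one.
\end{theorem}

\begin{proof}
The function $\gamma$ is increasing, so for one step we may assume
$\xi_{k+1}=\xi$. After a shift and a scaling, we may also assume $\theta_k=0$ and
$\|r_k\|=1$. Omit the index $k$. Then
$$
Au=r,\qquad A\hat w=s(u+e),\qquad \|e\|=\xi,
$$
where the inner residual $e$ is orthogonal to $u$, $r$ and $\hat w$. The number
$c=u^*\hat w$ is real, and $c^2+s^2\le1$.

If $(5+\xi^2)s^2\le1$, then
$\|A\hat w\|^2=s^2(1+\xi^2)\le(1+\xi^2)/(5+\xi^2)\le\gamma(\xi)^2$. Otherwise put
$a=\sqrt{1-t}$, $b=\sqrt t$ and $\sigma=2abs$. Direct expansion gives
\begin{equation}\label{pm}
\|y_\pm\|^2=1\pm2abc,\qquad
\|(A\mp\sigma I)y_\pm\|^2=\Omega(t)\pm2c\sigma b(\sigma a-bs),
\end{equation}
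where
$$
\Omega(t)=1-t\big(1+(3-\xi^2)s^2\big)+4s^2t^2 .
$$
The terms containing $c$ cancel when the two signs are added. So one of the two
quotients $\|(A\mp\sigma I)y_\pm\|^2/\|y_\pm\|^2$ is at most $\Omega(t)$. Our
choice of $t$ minimizes $\Omega$, and
$$
\Omega(t)=1-\frac1{16}\Big(\frac1s+(3-\xi^2)s\Big)^2 .
$$
For $0<s\le1$, the expression in parentheses is at least $2\sqrt{3-\xi^2}$ if
$\xi^2\le2$, and at least $4-\xi^2$ if $\xi^2\ge2$. Hence
$\Omega(t)\le\gamma(\xi)^2$. The Rayleigh quotient minimizes the residual norm over
all shifts, so (\ref{rate}) follows.

In both cases $|\theta_{k+1}-\theta_k|\le2\|r_k\|$. Thus $\theta_k$ converges, and
its limit $\lambda$ is an eigenvalue because $r_k\to0$. Let $P$ be the orthogonal
projector onto its eigenspace. Then $\|(I-P)u_k\|=O(\|r_k\|)$ and
$|\lambda-\theta_k|=O(\|r_k\|^2)$. As in \cite{JiaL}, orthogonality of the inner
residual $e$ to $u_k$ gives
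$$
(\lambda-\theta_k)\,u_k^*Pw_{k+1}=1-u_k^*(I-P)(u_k+e)=1-O(\|r_k\|).
$$
Therefore $1/\|w_{k+1}\|=O(\|r_k\|^2)$ and $s_k=O(\|r_k\|)$. Eventually
$u_{k+1}=\hat w$, and then
$\|r_{k+1}\|\le s_k\sqrt{1+\xi^2}\,\|r_k\|=O(\|r_k\|^2)$.

For sharpness, let $u$ be the first coordinate vector, and let $A$ be symmetric
tridiagonal with zero diagonal. If $\xi<\sqrt2$, take the off-diagonal entries
$$
1,\quad 2,\quad \frac{2}{\sqrt{2-\xi^2}},\quad \frac{\xi}{\sqrt{2-\xi^2}} .
$$
With tolerance $\xi$, the Lanczos method stops at $m=4$ with residual norm $\xi$,
and $s^2=1/(3-\xi^2)$. If $\xi\ge\sqrt2$, take the off-diagonal entries $1,\xi$.
The method then stops at $m=2$ with residual norm $\xi$, and $s=1$. In both cases
$c=0$, and a unit vector $\alpha u+\beta\hat w$ has squared residual norm at least
$\Omega(|\beta|^2)$. The minimum of $\Omega$ on $[0,1]$ is $\gamma(\xi)^2$ for
$\xi<2$, and it is $1$ for $\xi\ge2$.
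\end{proof}

{\bf Remark 3}. Theorem~\ref{safe} does not control which eigenvalue is found, and
neither does the global theory of the exact RQI. The threshold $2$ concerns the
reduction of the residual in one step. It does not exclude convergence of other
safeguards with larger tolerances.

\section{Conclusions}\label{sec6}

The local theory of \cite{JiaL} shows that any fixed inner tolerance is good enough
near an eigenvector. Globally the situation is the reverse: no fixed tolerance
gives convergence from almost every starting vector for all symmetric matrices,
even with the standard solver and the standard stopping rule. A two-term
safeguard, in contrast, gives convergence from every starting vector for all
tolerances below $2$, at a rate independent of the matrix. It switches itself off
near an eigenvector, where the local theory takes over.

Our counterexamples are analytic existence results, and we make no claim about how
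often such cycles occur in computations. It remains open whether, for each fixed
matrix, some positive tolerance gives convergence from almost every starting
vector. The smallest possible order of a counterexample, and the corresponding
questions for MINRES and for tuned preconditioners, are also left open.

\end{document}
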